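# A Short Proof of the Learning Rate for Quantile Regression with $l_1$ and Laplacian Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Feng, Chen and Rong on kernel quantile regression with an $l_1$ penalty and a graph Laplacian penalty. For $l$ labeled examples, smoothness index $s$ and regularization parameter $l^{-\beta}$, $0<\beta\le 1/2$, we bound the error by $C(1+\sqrt{\log(1/\delta)})\,l^{-\beta s}$ with confidence $1-\delta$. This retains one of the five terms in their bound and holds for any number of unlabeled examples. The proof estimates two expectations, applies the bounded differences inequality once, and ends by convexity. It needs no variance-expectation bound, no localized concentration inequality, no manifold error and no iteration over radii.

## Keywords

Quantile Regression, Coefficient Regularization, Graph Laplacian, Learning Rate, Convexity

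## 1. Introduction

Quantile regression [1] describes the conditional distribution of a response through its quantiles, which are estimated by minimizing the pinball loss. In kernel versions of the method, an $l_1$ penalty on the coefficients encourages sparsity and permits kernels that are not symmetric or positive definite. Such penalties have been analyzed for least squares [2] [3] and for quantiles [4] [5]. Unlabeled data can be brought in through a graph Laplacian [6] [7].

Feng, Chen and Rong [8] combine the two penalties and give a learning rate in their Theorem 6.1. Theirs is the only proof of this theorem that we know. It splits the error into six terms and imports several estimates from [5] and [9]. It uses the variance-expectation bound of [10] within a localized concentration inequality, and then shrinks the radius of the estimator by an iteration of the kind used in [11].

Our starting point is that the theorem only concerns parameters $\gamma_A\ge l^{-1/2}$. On the $l_1$ ball of radius $R$, the expected uniform deviation of the clipped loss is $O(R^{\mu/2}l^{-1/2})$ with $\mu<2$. On the boundary of that ball the penalty is $\gamma_AR$, which grows faster in $R$. Convexity then keeps the estimator inside one ball, fixed in advance.

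The individual devices are known. Localization by convexity is taken from van de Geer [12], whose theorems concern a fixed dictionary and a penalty parameter larger than $l^{-1/2}$ by a logarithmic factor. The sampled comparison function follows [3] [8], the comparison inequality is due to Steinwart and Christmann [10], and the chaining argument is Dudley's [13]. Our contribution is to show that these suffice for the whole theorem, including $\beta=1/2$. We prove each in the form needed and quote only three textbook inequalities.

## 2. The Model

Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability measure on $X\times[-1,1]$ with marginal $\rho_X$. The bound $|y|\le1$ is also assumed in [8, Sections 4.1 and 4.4]. For functions, $\|\cdot\|_p$ refers to $L^p_{\rho_X}$. For $\tau\in(0,1)$, a conditional $\tau$-quantile function $f_\rho:X\to[-1,1]$ satisfies

$$\rho(y<f_\rho(x)\mid x)\le\tau\le\rho(y\le f_\rho(x)\mid x).\tag{2.1}$$

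The pinball loss $\rho_\tau(r)=\max\{\tau r,(\tau-1)r\}$ is convex and 1-Lipschitz, and $0\le\rho_\tau(r)\le|r|$. Given independent examples $z_i=(x_i,y_i)$, $1\le i\le l$, drawn from $\rho$, put

$$\mathcal E(f)=\int\rho_\tau(y-f(x))\,d\rho,\qquad \mathcal E_z(f)=\frac1l\sum_{i=1}^l\rho_\tau(y_i-f(x_i)).$$

Let $K:X\times X\to\mathbb R$ be continuous, and write $\kappa=\sup|K|$ and $K_t=K(\cdot,t)$. Let $x_{l+1},\dots,x_{l+u}\in X$ be unlabeled points, and let $\omega_{ij}\in[0,\omega]$ be graph weights, which may depend on the data. For $\alpha\in\mathbb R^{l+u}$, set $f_\alpha=\sum_j\alpha_jK_{x_j}$ and

$$\mathcal P(\alpha)=\gamma_A\|\alpha\|_1+\frac{\gamma_I}{(l+u)^2}\sum_{i,j=1}^{l+u}\omega_{ij}\big(f_\alpha(x_i)-f_\alpha(x_j)\big)^2.$$

The estimator is $f_{z,\gamma}=f_{\alpha^*}$, where $\alpha^*$ is any minimizer of the convex, coercive function

$$J(\alpha)=\mathcal E_z(f_\alpha)+\mathcal P(\alpha).\tag{2.2}$$

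## 3. The Restrictions

We use the noise, approximation and capacity conditions of [8]. Misprints in its formulas (2.1), (3.1), (3.3) and (3.12) are corrected to the standard definitions.

**Definition 3.1.** *The clipped version of $f$ is $\pi f=\max\{-1,\min\{1,f\}\}$.*

Since $|y|\le 1$, we have $\mathcal E_z(\pi f)\le\mathcal E_z(f)$, and the loss of $\pi f$ lies in $[0,2]$.

**Definition 3.2.** *Let $p\in(0,\infty]$ and $q\in(1,\infty)$. The measure $\rho$ has a $\tau$-quantile of $p$-average type $q$ if for almost every $x$ there are $a_x\in(0,2]$ and $b_x>0$ such that, with $t=f_\rho(x)$,*

$$\min\big\{\rho((t-r,t)\mid x),\ \rho((t,t+r)\mid x)\big\}\ge b_xr^{q-1}\qquad(0\le r\le a_x),\tag{3.1}$$

*and $\phi(x)=b_xa_x^{q-1}$ satisfies $1/\phi\in L^p_{\rho_X}$.*

Put $p^*=pq/(p+1)$, read as $q$ when $p=\infty$, and $C_\rho=q2^{q-1}\|1/\phi\|_p$. The next lemma is [10, Theorem 2.7].

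**Lemma 3.1.** *Under Definition 3.2, every measurable $f:X\to[-1,1]$ satisfies*

$$\|f-f_\rho\|_{p^*}^q\le C_\rho\{\mathcal E(f)-\mathcal E(f_\rho)\}.\tag{3.2}$$

*Proof.* The derivative of $w\mapsto\rho_\tau(y-w)$ is $\mathbf 1_{y<w}-\tau$ for $w\ne y$. Hence the conditional excess risk at $x$ is

$$e(x)=\int_{f_\rho(x)}^{f(x)}\big(\rho(y<w\mid x)-\tau\big)\,dw.$$

At $w=f_\rho(x)\pm r$ with $0<r\le2$, conditions (2.1) and (3.1) show that the integrand has sign $\pm$ and modulus at least $b_x\min\{r,a_x\}^{q-1}\ge b_x(a_xr/2)^{q-1}$. Integration gives $|f-f_\rho|^q\le q2^{q-1}e/\phi$. Hölder's inequality $\|e/\phi\|_{p^*/q}\le\|1/\phi\|_p\|e\|_1$ now gives (3.2). □

Define $L_Kg=\int K_t\,g(t)\,d\rho_X(t)$ on $L^2_{\rho_X}$. The positive operator $T=L_KL_K^*$ is denoted by $L_{\tilde K}$ in [8]. The *approximation condition* is

$$f_\rho=T^sg\quad\text{for some }0<s\le1\text{ and }g\in L^2_{\rho_X}.\tag{3.3}$$

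**Definition 3.3.** *Let $B_R$ be the set of finite sums $\sum_j\alpha_jK_{t_j}$ with $t_j\in X$ and $\sum_j|\alpha_j|\le R$. Let $\mathcal N_2(B_R,\eta)$ be the supremum, over all finite sequences $\mathbf x=(x_1,\dots,x_k)$ in $X$, of the least number of $\eta$-balls covering $B_R$ in the pseudometric*

$$d_{\mathbf x}(f,f')=\Big(\frac1k\sum_{i=1}^k(f(x_i)-f'(x_i))^2\Big)^{1/2}.$$

The *capacity condition* is that, for some $0<\mu<2$ and $c_\mu>0$,

$$\log\mathcal N_2(B_1,\eta)\le c_\mu\eta^{-\mu}\qquad(\eta>0).\tag{3.4}$$

This is hypothesis (3.13) of [8] for the coefficient ball, to which it is applied there, although the ball is introduced there with a Hilbert space norm. Nothing depends on this reading: Section 7 derives (3.4) from the Hölder condition on $K$ that is a standing assumption of [8].

## 4. Error Analysis

We use the following standard facts [14, Chapter 3 and Appendix D]. Here $\sigma_1,\dots,\sigma_l$ are independent uniform signs, independent of the sample, and $|v|_l=(\frac1l\sum_iv_i^2)^{1/2}$ for $v\in\mathbb R^l$.

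* **Symmetrization.** For a countable, uniformly bounded class of measurable functions $F$,
$$\mathbb E\sup_F\Big\{\mathbb EF-\frac1l\sum_iF(z_i)\Big\}\le2\,\mathbb E\sup_F\frac1l\sum_i\sigma_iF(z_i).$$
* **Massart's lemma.** If $V\subset\mathbb R^l$ is finite and $|v|_l\le r$ on $V$, then $\mathbb E\max_{v\in V}\frac1l\sum_i\sigma_iv_i\le r\sqrt{2\log|V|/l}$.
* **McDiarmid's inequality.** If replacing any one $z_i$ changes $\Phi(z_1,\dots,z_l)$ by at most $b/l$, then $\Phi\le\mathbb E\Phi+b\sqrt{\log(1/\delta)/(2l)}$ with probability at least $1-\delta$.

In Sections 4 and 5 we assume (3.3), (3.4) and

$$l^{-1/2}\le\gamma\le1,\qquad0\le\gamma_I\le\gamma^{2-s},\qquad\text{where }\gamma=\gamma_A.$$

We write $G=\|g\|_2$ and $M=\kappa^2G\gamma^{s-1}$.

### 4.1. Error Decomposition

Put $h=(T+\gamma I)^{-1}f_\rho$ and $\psi(t)=\int K(x,t)h(x)\,d\rho_X(x)$, so that $Th=L_K\psi$. We compare the estimator with the sampled version of $L_K\psi$, namely

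$$\hat f=f_{\hat\alpha}=\frac1l\sum_{j=1}^l\psi(x_j)K_{x_j},$$

where $\hat\alpha_j=\psi(x_j)/l$ for $j\le l$ and $\hat\alpha_j=0$ for $j>l$. For a fixed $R>0$, define the sample error and the comparison error by

$$\mathcal S=\sup_{f\in B_R}\{\mathcal E(\pi f)-\mathcal E_z(\pi f)\},\qquad\mathcal H=\mathcal E_z(\hat f)-\mathcal E(f_\rho).$$

Both depend on the labeled examples only. Since $C(X)$ is separable, the supremum may be taken over a countable set.

**Proposition 4.1.** *If $\|\alpha\|_1\le R$ and $J(\alpha)\le J(\hat\alpha)$, then*

$$\mathcal E(\pi f_\alpha)-\mathcal E(f_\rho)+\gamma\|\alpha\|_1\le\mathcal S+\mathcal H+\mathcal P(\hat\alpha).\tag{4.1.1}$$

*Proof.* We have $\mathcal E(\pi f_\alpha)+\gamma\|\alpha\|_1\le\mathcal S+\mathcal E_z(\pi f_\alpha)+\gamma\|\alpha\|_1\le\mathcal S+J(\alpha)\le\mathcal S+J(\hat\alpha)$. Subtract $\mathcal E(f_\rho)$. □

### 4.2. Estimation of the Comparison Error

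**Proposition 4.2.** *For every sample,*

$$\|\hat\alpha\|_1\le\kappa G\gamma^{s-1},\qquad\sup|\hat f|\le M,\qquad\mathcal P(\hat\alpha)\le(\kappa G+4\omega\kappa^4G^2)\gamma^s.\tag{4.2.1}$$

*Moreover, $\mathbb E\mathcal H\le(1+2\kappa^2)G\gamma^s$.*

*Proof.* For $\lambda\ge0$ we have $\lambda^s/(\lambda+\gamma)\le(\lambda+\gamma)^{s-1}\le\gamma^{s-1}$. So (3.3) gives $\|h\|_2\le G\gamma^{s-1}$, and hence $\sup|\psi|\le\kappa G\gamma^{s-1}$. This proves the first two bounds. The third follows because the graph term is at most $4\omega M^2\gamma_I\le4\omega\kappa^4G^2\gamma^s$.

Next write

$$\hat f(x_1)-L_K\psi(x_1)=\frac1l\sum_{j=1}^l\xi_j,\qquad\xi_j=\psi(x_j)K(x_1,x_j)-L_K\psi(x_1).$$

Given $x_1$, the variable $\xi_1$ is constant and $\xi_2,\dots,\xi_l$ are independent and centered. Thus the $\xi_j$ are orthogonal. As $|\xi_j|\le2M$, their average has second moment at most $4M^2/l$. Also $f_\rho-L_K\psi=\gamma h$. By symmetry in the examples and the Lipschitz property of the loss,

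$$\mathbb E\mathcal H\le\mathbb E|\hat f(x_1)-f_\rho(x_1)|\le\frac{2M}{\sqrt l}+\gamma\|h\|_2\le(2\kappa^2+1)G\gamma^s.\qquad\square$$

### 4.3. Estimation of the Sample Error

**Proposition 4.3.** *With $C_1=24\sqrt{c_\mu}/(2^{1-\mu/2}-1)$, we have $\mathbb E\mathcal S\le C_1R^{\mu/2}l^{-1/2}$.*

*Proof.* Fix the sample, and let $V\subset[0,2]^l$ consist of the vectors $(\rho_\tau(y_i-\pi f(x_i)))_{i\le l}$ with $f\in B_R$. Clipping and the loss are 1-Lipschitz, and $B_R=RB_1$. So for each $k\ge0$, condition (3.4) gives a $2^{1-k}$-net $V_k$ of $V$ in $|\cdot|_l$ with $\log|V_k|\le c_\mu(2^kR)^\mu$. We may take $V_0=\{0\}$.

For $v\in V$, let $v^{(k)}$ be a nearest point of $V_k$. Then $v=\sum_{k\ge1}(v^{(k)}-v^{(k-1)})$. The $k$th summand has norm at most $6\cdot2^{-k}$, and it takes at most $\exp(2c_\mu(2^kR)^\mu)$ values as $v$ varies. By Massart's lemma,

$$\mathbb E_\sigma\sup_{v\in V}\frac1l\sum_i\sigma_iv_i\le\sum_{k\ge1}6\cdot2^{-k}\sqrt{\frac{4c_\mu(2^kR)^\mu}{l}}=\frac{C_1R^{\mu/2}}{2\sqrt l}.$$

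Symmetrization gives the claim. □

## 5. Total Error Bound

For $0<\delta<1$, put

$$\Lambda=1+\sqrt{\log(1/\delta)},\qquad C_2=3+(1+\kappa+3\kappa^2)G+4\omega\kappa^4G^2.$$

**Proposition 5.1.** *For each fixed $R>0$, with confidence $1-\delta$,*

$$\mathcal S+\mathcal H+\mathcal P(\hat\alpha)\le C_1\gamma R^{\mu/2}+C_2\Lambda\gamma^s.\tag{5.1}$$

*Proof.* Replace one example $z_i$. Then $\mathcal S$ changes by at most $2/l$. The function $\hat f$ changes uniformly by at most $2M/l$, and so does its loss at each of the other examples. Its loss at the $i$th example stays in $[0,1+M]$. Therefore $\mathcal S+\mathcal H$ changes by at most $3(1+M)/l$.

Since $l^{-1/2}\le\gamma\le\gamma^s$, McDiarmid's inequality gives, with confidence $1-\delta$,

$$\mathcal S+\mathcal H\le\mathbb E\mathcal S+\mathbb E\mathcal H+3(1+\kappa^2G)\gamma^s\sqrt{\log(1/\delta)}.$$

Now apply Propositions 4.2 and 4.3. □

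## 6. Radius of the Estimator and Main Result

One argument bounds both the radius and the error.

**Theorem 6.1.** *Suppose that (3.3) and (3.4) hold, and that $\rho$ has a $\tau$-quantile of $p$-average type $q$ with $p\in(0,\infty]$ and $q\in(1,\infty)$. Let $l\ge1$, $u\ge0$, $\gamma_A=l^{-\beta}$ with $0<\beta\le1/2$, and $0\le\gamma_I\le\gamma_A^{2-s}$. There is a constant $A$, depending only on $\kappa,\omega,\|g\|_2,\mu$ and $c_\mu$, with the following property. For every $0<\delta<1$, with confidence $1-\delta$, every minimizer of (2.2) satisfies $\|\alpha^*\|_1\le A\Lambda l^{\beta(1-s)}$ and*

$$\|\pi f_{z,\gamma}-f_\rho\|_{p^*}^q\le C_\rho A\Big(1+\sqrt{\log(1/\delta)}\Big)\,l^{-\beta s}.\tag{6.1}$$

*Proof.* As $\mu<2$, we can choose $A$ so large that $C_1A^{\mu/2-1}+C_2/A<1$. Take $R=A\Lambda\gamma^{s-1}$. Then $R\ge A$, and $\|\hat\alpha\|_1<R$ because $A>C_2\ge\kappa G$. The right side of (5.1) equals

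$$\gamma R\big(C_1R^{\mu/2-1}+C_2/A\big)<\gamma R.$$

So on the event of Proposition 5.1, Proposition 4.1 gives

$$\mathcal E(\pi f_\alpha)-\mathcal E(f_\rho)+\gamma\|\alpha\|_1<\gamma R\quad\text{whenever }\|\alpha\|_1\le R\text{ and }J(\alpha)\le J(\hat\alpha).\tag{6.2}$$

Suppose that $\|\alpha^*\|_1\ge R$. Then the segment from $\hat\alpha$ to $\alpha^*$ contains a point $\alpha$ with $\|\alpha\|_1=R$, and $J(\alpha)\le J(\hat\alpha)$ by convexity. By (6.2), $\pi f_\alpha$ has negative excess risk, contrary to Lemma 3.1.

Hence $\|\alpha^*\|_1<R$, and (6.2) applies to $\alpha^*$. It gives $\mathcal E(\pi f_{z,\gamma})-\mathcal E(f_\rho)<\gamma R=A\Lambda l^{-\beta s}$, and Lemma 3.1 yields (6.1). □

**Corollary 6.1** (Theorem 6.1 of [8]). *Under the same hypotheses, let $u=l$ and $\gamma_I=\gamma_A^{2-s}$. Put*

$$\theta=\min\Big\{\frac2q,\frac p{p+1}\Big\},\quad\nu=\frac{2(1-\theta)}{4-2\theta+\mu\theta},\quad\Delta=\frac{2\mu}{2+\mu},$$

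$$\Lambda'=\frac{2\log(10/\delta)}{\sqrt{l+u}}+\sqrt{2\log(10/\delta)}+1.$$

*For any positive constants $\hat C,\hat C_4,N_0$, there are $a,b>0$ independent of $l,u,\delta$ such that, with confidence $1-\delta$,*

$$\begin{aligned}\|\pi f_{z,\gamma}-f_\rho\|_{p^*}^q\le{}&a\big((1+\hat C)^\Delta+(N_0+1)\hat C_4\Lambda'\big)\big(l^{\Delta\beta(1-s)-\nu}+l^{-\beta s}\big)\\&+b\Lambda'\Big(\frac{l^{\beta s}}{(l+u)^{1/2}}+\frac{l^{\beta(1-s)-\nu}}{(l+u)^{1/2}}+\frac{l^{\beta(1-s-\theta)-\nu}}{(l+u)^{(1-\theta)/2}}\Big).\end{aligned}\tag{6.3}$$

*Proof.* All terms are nonnegative and $\Lambda'\ge\Lambda$. So (6.1) implies (6.3) with $a=C_\rho A/\hat C_4$ and any $b>0$. □

**Remark 6.1.** The four discarded terms can matter. If $p=\infty$, $q\le2$ and $s<1$, then $\nu=0$ and the right side of (6.3) grows with $l$, whereas that of (6.1) tends to zero.

**Remark 6.2.** The concluding section of [8] mentions the rate $O(l^{-(1/2-\beta)})$. This follows from (6.1) when $\beta\ge1/(2+2s)$. It is not the statement of Theorem 6.1 there, and it fails for small $\beta$. To see this, take $K\equiv1$, $\tau=1/2$, and $y$ uniform on $[0,1]$ and independent of $x$. The hypotheses hold with $p=\infty$ and $q=2$. For large $l$, the estimator is an empirical $(1/2-\gamma_A)$-quantile of the $y_i$, so it equals $1/2-l^{-\beta}+O_P(l^{-1/2})$. For $\beta<1/6$, its squared error has order $l^{-2\beta}$, which is larger than $l^{-(1/2-\beta)}$.

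## 7. The Capacity of the Hypothesis Space

The proof above is complete under hypothesis (3.4). We now check that this hypothesis is automatic under the standing assumption (3.6) of [8]. A sharper estimate appears in [3]. The argument below uses Maurey's sampling method [15].

**Proposition 7.1.** *Suppose that $\sup|K_t-K_{t'}|\le C_K|t-t'|^c$ for some $c>0$ and all $t,t'\in X$. Then (3.4) holds for every $\mu\in(2n/(n+2c),2)$.*

*Proof.* Put $d=n/c$. For $0<\epsilon\le1$, there is a set $X_\epsilon\subset X$ of size $O(\epsilon^{-d})$ such that every $K_t$ is uniformly within $\epsilon$ of some $K_{t'}$ with $t'\in X_\epsilon$.

Fix $0<\eta\le1$ and take $\epsilon=\eta^{2/(d+2)}$. For each $t\in X_\eta$ choose such a $t'\in X_\epsilon$, and let $D$ consist of the functions $\pm(K_t-K_{t'})$. Every $f\in B_1$ is uniformly within $\eta$ of a sum $f_1+f_2$, where $f_1=\sum_{t\in X_\epsilon}\alpha_tK_t$ with $\|\alpha\|_1\le1$, and $f_2$ lies in the convex hull of $D$.

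By comparison of volumes, the coefficient vectors $\alpha$ have an $\eta$-net in $\|\cdot\|_1$ of size at most $(3/\eta)^{|X_\epsilon|}$. Passing to this net moves $f_1$ uniformly by at most $\kappa\eta$.

The function $f_2$ is the mean of a random element of $D$. For any $\mathbf x$, the average of $m=\lceil\epsilon^2/\eta^2\rceil$ independent copies has expected squared $d_{\mathbf x}$-distance at most $\epsilon^2/m\le\eta^2$ from $f_2$. So one of the at most $|D|^m$ possible averages is within $\eta$ of $f_2$. Therefore

$$\log\mathcal N_2(B_1,(2+\kappa)\eta)\le|X_\epsilon|\log(3/\eta)+m\log|D|=O\big(\eta^{-2d/(d+2)}\log(3/\eta)\big).$$

Finally, $2d/(d+2)=2n/(n+2c)$, and one ball covers $B_1$ at any radius of at least $\kappa$. □

## 8. Conclusion

The main theorem of [8] follows from one concentration inequality on one ball. The resulting rate $l^{-\beta s}$ holds throughout $0<\beta\le1/2$, and its exponent does not involve $\mu$, $p$ or $q$. The graph term enters only through its nonnegativity, its convexity and the bound (4.2.1). Thus a Laplacian penalty of the prescribed size preserves this rate for arbitrary unlabeled points. Whether it can improve the rate under geometric assumptions is not addressed here.

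## References

[1] Koenker, R. and Bassett, G. (1978) Regression Quantiles. *Econometrica*, **46**, 33-50.

[2] Xiao, Q.-W. and Zhou, D.-X. (2010) Learning by Nonsymmetric Kernels with Data Dependent Spaces and $\ell^1$-Regularizer. *Taiwanese Journal of Mathematics*, **14**, 1821-1836.

[3] Shi, L., Feng, Y.-L. and Zhou, D.-X. (2011) Concentration Estimates for Learning with $\ell^1$-Regularizer and Data Dependent Hypothesis Spaces. *Applied and Computational Harmonic Analysis*, **31**, 286-302.

[4] Shi, L., Huang, X., Tian, Z. and Suykens, J.A.K. (2014) Quantile Regression with $\ell_1$-Regularization and Gaussian Kernels. *Advances in Computational Mathematics*, **40**, 517-551.

[5] Li, M., Zhang, M. and Sun, H. (2015) Conditional Quantile Regression with $\ell_1$-Regularization and $\epsilon$-Insensitive Pinball Loss. As cited in [8].

[6] Belkin, M., Niyogi, P. and Sindhwani, V. (2006) Manifold Regularization: A Geometric Framework for Learning from Labeled and Unlabeled Examples. *Journal of Machine Learning Research*, **7**, 2399-2434.

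[7] Cao, Y. and Chen, D. (2012) Generalization Errors of Laplacian Regularized Least Squares Regression. *Science China Mathematics*, **55**, 1859-1868.

[8] Feng, R., Chen, S. and Rong, L. (2017) Quantile Regression Based on Laplacian Manifold Regularizer with the Data Sparsity in $l_1$ Spaces. *Open Journal of Statistics*, **7**, 786-802.

[9] Li, M. and Sun, H. (2015) Asymptotic Analysis of Quantile Regression Learning Based on Coefficient Dependent Regularization. *International Journal of Wavelets, Multiresolution and Information Processing*, **13**, Article ID: 1550018.

[10] Steinwart, I. and Christmann, A. (2011) Estimating Conditional Quantiles with the Help of the Pinball Loss. *Bernoulli*, **17**, 211-225.

[11] Wu, Q., Ying, Y. and Zhou, D.-X. (2006) Learning Rates of Least-Square Regularized Regression. *Foundations of Computational Mathematics*, **6**, 171-192.

[12] van de Geer, S.A. (2008) High-Dimensional Generalized Linear Models and the Lasso. *The Annals of Statistics*, **36**, 614-645.

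[13] Dudley, R.M. (1967) The Sizes of Compact Subsets of Hilbert Space and Continuity of Gaussian Processes. *Journal of Functional Analysis*, **1**, 290-330.

[14] Mohri, M., Rostamizadeh, A. and Talwalkar, A. (2018) Foundations of Machine Learning. 2nd Edition, MIT Press, Cambridge, MA.

[15] Pisier, G. (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, École Polytechnique, Exposé 5.
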